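\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Quer}{\mathrm{Query}}
\newcommand{\Wish}{\mathrm{Wishart}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lamhat}{\widehat{\lambda}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\xhat}{\widehat{x}}
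\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}

\title{The gradient complexity of linear regression:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Hazan, Simchowitz and Woodworth showed that a randomized algorithm with $(1-\beta)d$ matrix-vector queries can be forced to miss the top eigenvalue of a $d\times d$ matrix by $1/(20d^2)$ with probability $\Omega(\sqrt\beta)$, even under an eigengap promise. We give a short, elementary proof of the full theorem, with explicit constants.

The proof keeps their Wishart instance. It needs no limit theorem for random matrices and no description of the matrix conditioned on a sequence of queries. The same induction gives their lower bound for linear systems directly, with no logarithmic loss.
\end{abstract}

\section{Introduction}

Many algorithms for eigenvalue problems and least squares touch their input only by multiplying it with vectors. Since $d$ products reveal a $d\times d$ matrix completely, the basic question in this model is when fewer will do.

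\paragraph{The high accuracy regime.}
The Lanczos method finds the top eigenvalue of a positive semidefinite matrix to relative error $\epsilon$ with $O(\epsilon^{-1/2}\log d)$ products \cite{KW}. At $\epsilon\approx d^{-2}$ this guarantee is no better than reading the matrix. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved that at this accuracy no algorithm, even an adaptive and randomized one, can save a constant fraction of the $d$ queries while its failure probability tends to zero.

Their proof has two substantial ingredients. One is a structure theorem for a Wishart matrix conditioned on adaptive queries, proved by tracking two sequences of random rotations. The other is the asymptotic theory of the smallest Wishart eigenvalues. This consists of Edelman's limit law \cite{Edelman} and, for the eigengap, the theorem of Ram\'irez and Rider \cite{RR} that these eigenvalues converge to the spectrum of a random diffusion operator.

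\paragraph{Our results.}
We prove the main theorem of \cite{BHSW} without either ingredient. We retain its query budget, accuracy, failure probability, sparsity and spectral promises. Because the argument takes place in a fixed dimension, all constants are explicit, and the unspecified threshold $d_0(\beta)$ on the dimension becomes $300$. We also recover the Wishart, eigenvector and linear system lower bounds of that paper. Table~\ref{tab} compares the proofs.

\begin{table}[htp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & In \cite{BHSW} & Here\\
\hline\hline
Adaptive queries & conditional block decomposition & induction on a scalar inequality\\
Least eigenvalue & Edelman's limit law & a translation of the density\\
Eigengap & Ram\'irez--Rider limit theorem & one test vector in a plane\\
Linear systems & shift-and-invert, noisy power method & the same induction\\
\hline
\end{tabular}
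\caption{What replaces each step. Both proofs also use a standard bound on the norm of a Gaussian matrix.}
\label{tab}
\end{table}

\paragraph{Related Work.}
Lower bounds for deterministic methods go back to Nemirovskii and Yudin \cite{NY}. For randomized methods, sharp bounds in terms of the eigengap or condition number are known when the dimension is large compared with those parameters \cite{SER,DEM,Shamir}. They do not give a bound linear in $d$.

The Wishart method of \cite{BHSW} has since been applied to low-rank approximation \cite{BCW} and to sampling \cite{Chewi}. Amsel et al.\ \cite{Amsel} and Zhang et al.\ \cite{Zhang} reprove its conditional decomposition for rectangular factors. The proof in \cite{Amsel} begins with a single query and is the closest to our treatment of adaptivity. Both go on to build an adapted basis for the whole sequence of queries, which we avoid.

A different short argument is due to Augustino et al.\ \cite{Aug}; see also Childs \cite{Childs}. They hide the determinant of a Haar orthogonal matrix $Q$ and deduce an $\Omega(d)$ bound, valid even for quantum algorithms, for the least eigenvalue of $(Q+Q^\top)/2$. That matrix has at most $d/2+1$ distinct eigenvalues, so Lanczos finds them all with $d/2+1$ products. This instance therefore cannot give the theorem for $\beta<1/2$. The same paper proves a logarithm-free linear lower bound for quadratic minimization, so for linear systems our contribution is only the direct proof.

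Translating the Wishart density to study the least eigenvalue is classical \cite{Edelman}. Formulas like \eqref{eq:exact} below, obtained from the same Gaussian integral, appear in He and Cheng \cite[Appendix A]{HC} and in \cite[Section 2]{CMC}. We claim no novelty for that formula, and we include its short derivation.

\paragraph{Proof Techniques.}
From \cite{BHSW} we take the hard instance and the reason it is hard: a query removes one dimension from a Wishart matrix, and what remains may still have a very small eigenvalue. The final threshold test is also theirs. Three observations shorten the rest.

First, after one query, the rest of an algorithm is itself an algorithm for a smaller Wishart matrix. We can therefore induct on the one inequality we need, and only ever examine a first query, which is not adaptive. Second, the tail of the rescaled least eigenvalue is squeezed between two functions that do not depend on the dimension, by the inequality $1+y\le(1+y/n)^n\le e^y$. Third, the eigengap is controlled by one uniformly distributed angle.

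\subsection{Notation}
The eigenvalues of a symmetric $n\times n$ matrix are $\lambda_1\ge\dots\ge\lambda_n=\lmin$. We put $\gap=(\lambda_1-\lambda_2)/\lambda_1$ and $\cond=\lambda_1/\lambda_n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. A matrix is $m$-sparse if at most $m$ of its entries are nonzero. Throughout, $\gamma$ is a standard normal scalar.

We write $W\sim\Wish(n)$ if $W=X^\top X$, where $X\in\R^{n\times n}$ has independent $\mathcal N(0,1)$ entries. The matrix given this name in \cite{BHSW} is $W/n$.

\section{Main Results}

We state the eigenvalue bound first. Its proof, in Sections~\ref{sec:main} and~\ref{sec:omitted}, does not use the material on linear systems.

\subsection{Eigenvalue Problems}

\begin{definition}[Query Algorithms]
An algorithm $\Alg$ with $\Quer(\Alg)=T$ chooses vectors $v_1,\dots,v_T$ in turn and receives $Mv_1,\dots,Mv_T$, where $M$ is the unknown matrix. Each query, and the final output, is a measurable function of the earlier answers and of a random seed independent of $M$.
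\end{definition}

The following is Theorem 2.1 of \cite{BHSW}, with explicit constants.

\begin{theorem}[Lower Bound for Eigenvalue Estimation]\label{thm:eig}
Let $\beta\in(0,1)$, and let $300\le s\le d$ be integers. There is a distribution $\calD$ on $s^2$-sparse positive semidefinite $d\times d$ matrices such that the output $\lamhat$ of any algorithm with $\Quer(\Alg)\le(1-\beta)s$ obeys
\[
\Pr_{M\sim\calD,\Alg}\left[|\lamhat-\lambda_1(M)|\ge\frac1{20s^2}\right]\ge\frac{\sqrt\beta}{20}.
\]
In addition, almost surely under $\calD$,
\[
\gap(M)\ge\frac{\beta^2}{5\cdot10^8\,s^2}
\qquad\text{and}\qquad
1-\frac{\log(10^4/\beta)}{5s^2}\le\lambda_1(M)\le1 .
\]
\end{theorem}

\begin{remark}
As in the construction of \cite{BHSW}, $M$ is a positive definite $s\times s$ block padded with zeros. If strict definiteness is wanted for $s<d$, one can pad with $\frac12I$. This adds $d-s$ nonzero entries and leaves the other conclusions unchanged.
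\end{remark}

\paragraph{Approximating the top eigenvector.}
The bound passes to eigenvectors in the usual way.

\begin{corollary}
If $\Quer(\Alg)\le(1-\beta)s-1$ and $\Alg$ outputs a unit vector $\vhat$, then for $M\sim\calD$ we have $\vhat^\top M\vhat\le(1-\frac1{20s^2})\lambda_1(M)$ with probability at least $\sqrt\beta/20$.
\end{corollary}
\begin{proof}
Spend one more query to compute $\lamhat=\vhat^\top M\vhat$. Then apply Theorem~\ref{thm:eig}, noting that $\lamhat\le\lambda_1(M)\le1$.
\end{proof}

\subsection{Lower Bounds for Solving Linear Systems}

Here the algorithm knows $b$, queries a positive definite matrix $A$, and outputs an approximation $\xhat$ of $A^{-1}b$.

\begin{theorem}[Lower Bound for Linear System Solvers]\label{thm:lin}
Let $15000\le s\le d$ and $b=e_1$. Suppose that for every $(d+s^2)$-sparse positive definite $A\in\R^{d\times d}$ with $\cond(A)\le s^2$,
\begin{equation}\label{eq:solver}
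\Pr_{\Alg}\left[\|\xhat-A^{-1}b\|_A^2\le\tfrac12\|A^{-1}b\|_A^2\right]\ge\tfrac12 .
\end{equation}
Then $\Quer(\Alg)\ge s/2000$.
\end{theorem}

\begin{remark}
Theorem 2.3 of \cite{BHSW}, whose proof also treats $s\le d$, gives $\Omega(s/(\log^2s\,\log\log s))$. It assumes squared error at most $\lambda_1(A)R^2/(es^2)$ with probability $1-1/e$ from any starting point $x_0$. Here $R=\|x_0\|$ in its statement and $R=\|x_0-A^{-1}b\|$ in its proof. For $x_0=0$ and $\cond(A)\le s^2$, both choices satisfy $\lambda_1(A)R^2/s^2\le\|A^{-1}b\|_A^2$. So either assumption implies \eqref{eq:solver}.
\end{remark}

In place of a reduction from eigenvectors, we bound the progress that $T$ queries can make on the objective. The proof is in Appendix~\ref{app}.

\begin{proposition}[Progress in the Span of the Queries]\label{prop:progress}
Fix $b\in\R^n$. Let $V$ be the span of the queries of an algorithm that makes $T\le n-2$ queries to $W\sim\Wish(n)$. Then
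\[
\Exp\,\max_{x\in V}\left(2b^\top x-x^\top Wx\right)\le\frac{T}{n-T-1}\,\|b\|^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $n=\lfloor s/50\rfloor\ge300$, $W\sim\Wish(n)$ and $A=\diag(W,I_{d-n})$. By Lemmas~\ref{lem:facts} and~\ref{lem:least} below, the conditions
\[
\lmin(W)>\frac1{400n},\qquad \|W\|<5n,\qquad \|A^{-1}b\|_A^2=(W^{-1})_{11}\ge\frac14
\]
fail with probabilities at most $0.06$, $0.01$ and $0.05$. When all three hold, $\cond(A)\le2000n^2\le s^2$. In that case \eqref{eq:solver} gives, with probability at least $1/2$,
\[
2b^\top\xhat-\xhat^\top A\xhat=\|A^{-1}b\|_A^2-\|\xhat-A^{-1}b\|_A^2\ge\tfrac18 .
\]
Setting the last $d-n$ coordinates of $\xhat$ to zero can only increase the left side. Simulate $\Alg$ with queries to $W$, and finally query the truncated $\xhat$. This takes $T=\Quer(\Alg)+1$ queries. Either $T\ge n-1$, or Proposition~\ref{prop:progress} gives $T/(n-T-1)\ge\frac45\cdot\frac12\cdot\frac18=\frac1{20}$. In both cases $\Quer(\Alg)\ge(n-1)/21-1\ge s/2000$.
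\end{proof}

\section{Proof of Theorem~\ref{thm:eig}}\label{sec:main}

The theorem follows by rescaling a statement about the least eigenvalue of a Wishart matrix. That statement is a non-asymptotic form of Theorem 3.1 of \cite{BHSW}.

\begin{theorem}[Lower Bound for Wishart Eigenvalue Estimation]\label{thm:wish}
Let $n\ge2$, $W\sim\Wish(n)$ and $\beta,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\lamhat_{\min}$ is computed from $T\le(1-\beta)n$ queries to $W$, then
\[
\Pr\left[|\lamhat_{\min}-\lmin(W)|\ge\frac1{4n}\right]\ge\frac{\sqrt\beta}{10}.
\]
\item[(b)] With probability at least $1-4\delta-2e^{-n/36}$,
\[
\lambda_n(W)\le\frac{2\log(1/\delta)}n,\qquad
\lambda_{n-1}(W)-\lambda_n(W)\ge\frac{\delta^4}n,\qquad
\|W\|<5n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
We may assume $\beta\ge1/s$, since raising a smaller $\beta$ to $1/s$ allows the same integer number of queries and strengthens the conclusions. Let $\calE$ be the event in part (b) for $n=s$ and $\delta=\sqrt\beta/100$. For $s\ge300$ we have $2e^{-s/36}\le1/(100\sqrt s)\le\delta$, so $\Pr[\calE^c]\le5\delta=\sqrt\beta/20$.

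Let $\calD$ be the law, conditioned on $\calE$, of
\[
M=\diag\left(I_s-\frac{W}{5s},\;0\right)\in\R^{d\times d}.
\]
On $\calE$ the first block is positive definite, and the two largest eigenvalues of $M$ are $1-\lambda_s(W)/(5s)$ and $1-\lambda_{s-1}(W)/(5s)$. This gives the bounds on $\lambda_1(M)$ and $\gap(M)$.

A query to $M$ costs one query to $W$, so part (a) applies to $\lamhat_{\min}=5s(1-\lamhat)$. On $\calE$, the error event in (a) is exactly $\{|\lamhat-\lambda_1(M)|\ge1/(20s^2)\}$. Its probability given $\calE$ is at least $\sqrt\beta/10-\Pr[\calE^c]\ge\sqrt\beta/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wish}}

We take three textbook facts as given.

\begin{lemma}[Standard Facts]\label{lem:facts}
Let $W=X^\top X\sim\Wish(n)$.
\begin{enumerate}
\item[(i)] $W$ has density $p(W)\propto\det(W)^{-1/2}e^{-\tr(W)/2}$ on the positive definite matrices \emph{\cite[Theorem 3.2.1]{Muirhead}}.
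\item[(ii)] For fixed $z\in\R^n$, the variable $z^\top W^{-1}z$ has the law of $\|z\|^2/\gamma^2$ \emph{\cite[Theorem 3.2.12]{Muirhead}}.
\item[(iii)] $\Pr[\|X\|\ge2\sqrt n+t]\le2e^{-t^2/2}$ for $t\ge0$ \emph{\cite[Corollary 5.35]{Vershynin}}. Taking $t=(\sqrt5-2)\sqrt n$ gives $\Pr[\|W\|\ge5n]\le2e^{-n/36}$.
\end{enumerate}
\end{lemma}

Remark~\ref{rem:facts} recalls the short proofs of (i) and (ii). Our first lemma bounds both tails of the least eigenvalue in every dimension. It is proved in Section~\ref{sec:least}.

\begin{lemma}[The Least Eigenvalue]\label{lem:least}
For $n\ge1$, $W\sim\Wish(n)$ and $x\ge0$,
\[
e^{-x/2-\sqrt x}\le\Pr[n\lmin(W)>x]\le\Pr[\gamma^2>x]\le e^{-x/2}.
\]
\end{lemma}

The second lemma says that no outcome of an algorithm can rule out a small eigenvalue. It is proved in Section~\ref{sec:query}. Let $F_k(t)$ be the probability that a $\Wish(k)$ matrix has least eigenvalue at most $t$.

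\begin{lemma}[Adaptive Queries]\label{lem:query}
Suppose that an algorithm makes $T<n$ queries to $W\sim\Wish(n)$ and then accepts or rejects. For every $t\ge0$,
\[
\Pr[\text{accept and }\lmin(W)\le t]\ge F_{n-T}(t)\cdot\Pr[\text{accept}].
\]
\end{lemma}

The third lemma separates the two smallest eigenvalues.

\begin{lemma}[The Eigengap]\label{lem:gap}
For $n\ge2$, $W\sim\Wish(n)$ and $\delta\in(0,1)$,
\[
\Pr\left[\lambda_{n-1}(W)-\lambda_n(W)<\delta^2\lambda_n(W)\right]\le\delta .
\]
\end{lemma}
\begin{proof}
Write $W=B+gg^\top$, where $g^\top$ is the last row of $X$. The matrix $B\succeq0$ is singular and independent of $g$. Let $u_0,u_1$ be orthonormal eigenvectors of $B$ for its two smallest eigenvalues, $0$ and $a$.

Given $B$, the projection of $g$ on their plane is a standard Gaussian vector. So $g$ is orthogonal to $v=u_0\sin\phi+u_1\cos\phi$ for an angle $\phi$ that is uniform on $[0,\pi)$. We have $\lambda_n(W)\le v^\top Wv=a\cos^2\phi$, while $W\succeq B$ gives $\lambda_{n-1}(W)\ge a$. Hence
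\[
\lambda_{n-1}(W)-\lambda_n(W)\ge a\sin^2\phi\ge\lambda_n(W)\sin^2\phi .
\]
Finally, $\Pr[\sin\phi<\delta]=\frac2\pi\arcsin\delta\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wish}]
Write $\lambda=\lmin(W)$. For (a), accept when $\lamhat_{\min}\ge\frac3{4n}$. The error is at least $\frac1{4n}$ if we accept while $\lambda\le\frac1{2n}$, and also if we reject while $\lambda>\frac1n$. Put $q=F_{n-T}(\frac1{2n})$. By Lemmas~\ref{lem:query} and~\ref{lem:least}, these disjoint events have total probability at least
\[
q\,\Pr[\text{accept}]+\Pr[\text{reject and }n\lambda>1]\;\ge\;q\,\Pr[n\lambda>1]\;\ge\;q\,e^{-3/2}\;\ge\;q/5 .
\]
Now apply Lemma~\ref{lem:least} in dimension $n-T\ge\beta n$. Since $u\mapsto\Pr[|\gamma|\le u]$ is concave on $[0,\infty)$,
\[
q\ge\Pr[\gamma^2\le\beta/2]\ge\sqrt\beta\;\Pr[\gamma^2\le1/2]\ge\sqrt\beta/2 .
\]

For (b), Lemma~\ref{lem:least} gives $\Pr[n\lambda>2\log(1/\delta)]\le\delta$ and $\Pr[n\lambda\le\delta^2]\le\delta^2/2+\delta\le2\delta$. Outside the latter event and the event of Lemma~\ref{lem:gap}, the two smallest eigenvalues differ by at least $\delta^4/n$. A union bound with Lemma~\ref{lem:facts}(iii) finishes the proof.
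\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:least}}\label{sec:least}

Put $t=x/n$. The set $\{\lmin>t\}$ is the positive definite cone translated by $tI$. By Lemma~\ref{lem:facts}(i),
\[
\Pr[\lmin(W)>t]=\Exp\,\frac{p(W+tI)}{p(W)}=e^{-x/2}\,\Exp\det(I+tW^{-1})^{-1/2}.
\]
Let $z\sim\mathcal N(0,I_n)$ be independent of $W$ and $\gamma$. For any fixed $C\succeq0$ we have $\det(I+C)^{-1/2}=\Exp\,e^{-z^\top Cz/2}$. Apply this identity, then Lemma~\ref{lem:facts}(ii) given $z$, and then the identity again given $\gamma$:
\[
\Exp\det(I+tW^{-1})^{-1/2}=\Exp\,e^{-tz^\top W^{-1}z/2}=\Exp\,e^{-t\|z\|^2/(2\gamma^2)}=\Exp\,(1+t/\gamma^2)^{-n/2}.
\]
Therefore
\begin{equation}\label{eq:exact}
\Pr[n\lmin(W)>x]=e^{-x/2}\;\Exp\left(1+\frac{x}{n\gamma^2}\right)^{-n/2}.
\end{equation}

Now use $1+y\le(1+y/n)^n\le e^y$ with $y=x/\gamma^2$. By the first inequality, \eqref{eq:exact} is largest at $n=1$. There its left side is $\Pr[\gamma^2>x]$ and its right side is at most $e^{-x/2}$. By the second inequality, \eqref{eq:exact} is at least $e^{-x/2}$ times the classical integral
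\[
\Exp\,e^{-x/(2\gamma^2)}=\sqrt{2/\pi}\int_0^\infty e^{-u^2/2-x/(2u^2)}\,du=e^{-\sqrt x}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:query}}\label{sec:query}

We induct on $T$, for all $n$ at once. Both sides of the inequality are averages over the seed, so we may take the algorithm to be deterministic. If $T=0$, it always accepts or always rejects, and equality holds.

Let $T\ge1$. The first query is a fixed vector, which we may take to have unit length. The law of $W$ is invariant under orthogonal changes of basis, so we may assume that this query is $e_1$. Choose an orthogonal matrix $Q$, depending only on the first column of $X$, that maps this column to $re_1$ with $r>0$. The other columns of $QX$ are still standard Gaussian and independent of the first. Thus
\begin{equation}\label{eq:step}
QX=\begin{bmatrix}r&h^\top\\0&G\end{bmatrix},
\qquad
W=\ell\ell^\top+\begin{bmatrix}0&0\\0&W'\end{bmatrix},
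\qquad\text{where }\ \ell=\begin{bmatrix}r\\h\end{bmatrix},\quad W'=G^\top G,
\end{equation}
and $r^2\sim\chi^2_n$, $h\sim\mathcal N(0,I_{n-1})$ and $W'\sim\Wish(n-1)$ are independent. (This is the first step of Bartlett's decomposition; see \cite[Section 3.2]{Muirhead}.) The matrices $QX$ and $G$ are square, and $GG^\top$ is a principal submatrix of $(QX)(QX)^\top$. It follows that $\lmin(W)\le\lmin(W')$.

Condition on $\ell$. The first answer, $We_1=r\ell$, is now fixed. By \eqref{eq:step}, each later query can be answered with one query to $W'$, namely its last $n-1$ coordinates. So the decision is made by an algorithm with $T-1$ queries to $W'$, and the induction hypothesis gives
\begin{align*}
\Pr[\text{accept and }\lmin(W)\le t\mid\ell]
&\ge\Pr[\text{accept and }\lmin(W')\le t\mid\ell]\\
&\ge F_{(n-1)-(T-1)}(t)\cdot\Pr[\text{accept}\mid\ell].
\end{align*}
Averaging over $\ell$ completes the induction.\qed

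\begin{remark}\label{rem:facts}
Equation \eqref{eq:step} also proves Lemma~\ref{lem:facts}(i) by induction. The first column $(r^2,rh)$ of $W$ has density proportional to $r^{n-2}e^{-r^2/2}\cdot r^{-(n-1)}e^{-\|h\|^2/2}=r^{-1}e^{-\|\ell\|^2/2}$. The remaining block is a translate of $W'$, and we have $\det W=r^2\det W'$ and $\tr\,W=\|\ell\|^2+\tr\,W'$. For (ii), rotate $z$ to a multiple of $e_1$. Then $1/(W^{-1})_{11}$ is the squared distance from the first column of $X$ to the hyperplane spanned by the others, which has the law of $\gamma^2$.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:progress}}\label{app}

We repeat the induction of Section~\ref{sec:query}. (For the conjugate gradient method in particular, related computations on Wishart matrices appear in \cite{DT}.) If $T=0$, both sides vanish. Let $T\ge1$, so that $n\ge3$. After fixing the seed and changing basis, which also rotates $b$, we may assume that the first query is $e_1$ and use \eqref{eq:step}.

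Write $b=(b_1,b')$ and $x=(x_1,x')$. Put $u=\ell^\top x$ and $c=b'-b_1h/r$. Then $b^\top x=b_1u/r+c^\top x'$, so
\begin{align*}
2b^\top x-x^\top Wx
&=\left(2b_1u/r-u^2\right)+\left(2c^\top x'-x'^\top W'x'\right)\\
&\le b_1^2/r^2+\left(2c^\top x'-x'^\top W'x'\right).
\end{align*}
If $x\in V$, then $x'$ lies in the span of the $T-1$ queries made to $W'$. Given $\ell$, the vector $c$ is fixed. By induction, the maximum of the last bracket over $x\in V$ has conditional expectation at most $\|c\|^2(T-1)/(n-T-1)$.

Since $r^2\sim\chi_n^2$, we have $\Exp\,r^{-2}=1/(n-2)$, and hence
\[
\Exp\|c\|^2=\|b'\|^2+\frac{n-1}{n-2}\,b_1^2\le\frac{n-1}{n-2}\,\|b\|^2 .
\]
Combining these bounds,
\[
\Exp\,\max_{x\in V}\left(2b^\top x-x^\top Wx\right)
\le\frac{\|b\|^2}{n-2}\left(1+\frac{(n-1)(T-1)}{n-T-1}\right)
=\frac{T}{n-T-1}\,\|b\|^2 ,
\]
which completes the induction.\qed

\end{document}
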